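\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{On the Best Response Dynamics in Player-specific Congestion Games on Trees with Parallel Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider player-specific singleton congestion games with $n$ players and two strategies per player, so that the players are the edges of a multi-graph. Ackermann and R\"oglin proved that on trees every best response schedule terminates after $O(n^2)$ steps, and they characterized the games on circles in which the dynamics can cycle. We ask how much of this survives on trees with parallel edges.

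If every bundle of parallel edges is adjacent to at most two other edges and $n\ge5$, then every schedule terminates after $O(n^3)$ steps. With three adjacent edges the dynamics can cycle. On stars in which every edge is doubled, we construct games that have no cycles but have best response sequences of length $2^{\Omega(n)}$.

Our main result concerns the path with three nodes. There it is PSPACE-complete to decide whether the dynamics can cycle. Moreover, a game without cycles can have best response sequences of length $2^{\Omega(n)}$, and the shortest cycle of a game with cycles can have length $2^{\Omega(n)}$. The number of resources is optimal, and so are the exponents, up to constant factors.
\end{abstract}

\section{Introduction}

We study when, and how fast, best responses lead to a pure Nash equilibrium in player-specific singleton congestion games. In these games every player selects one resource, and its delay is a private increasing function of the number of players on that resource. Milchtaich~\cite{Mi96} showed that some short sequence of best responses always leads to an equilibrium, but that other sequences may cycle.

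Ackermann and R\"oglin~\cite{AR} examine games in which each player has two resources to choose from. They view such a game as a multi-graph with a node for every resource and an edge for every player. On a tree with $m$ nodes, they replace the private delay functions by common ones and conclude that every sequence of best responses has length at most $2m^2$. On circles, they show that cycles exist only if all players order their delay values in one particular way, and that in all other cases the quadratic bound persists. Thus, on both topologies it is easy to decide whether the dynamics can cycle, and if it cannot, then it converges quickly.

Their argument for trees requires that no two players choose between the same pair of resources. Still, one may expect parallel edges to be harmless, because games with only two resources never cycle, regardless of the number of players~\cite{Mi96}. In this paper, we show that these two positive results can be combined only to a small extent.

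First, we extend the theorem on trees. If there are $n\ge5$ players and every bundle of parallel edges is adjacent to at most two other edges, then every sequence of best responses has length $O(n^3)$. The number two cannot be increased: a star with one triple edge and three single edges admits a cycle.

Next, we consider stars in which every edge is doubled. Here just one resource is of interest to more than two players. We present games of this kind whose dynamics cannot cycle but can take $2^{n/24}$ steps.

Finally, we turn to the path with three nodes and arbitrary multiplicities. We prove that \emph{deciding whether the best response dynamics can cycle is PSPACE-complete}. Hence, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither the presence nor the absence of cycles has efficiently checkable certificates, and the characterization for circles has no counterpart even for three resources. The same construction yields games without cycles that have best response sequences of length $2^{\Omega(n)}$, and games with cycles all of which have length $2^{\Omega(n)}$. As there are $2^n$ states, both bounds are tight up to the constant in the exponent.

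Our exponential bounds rest on one idea. We start from a potential game with many ties and break the ties in a way that depends on the player and on the congestion. Cycles can then only use formerly tied moves, and we can program these moves. All our lower bounds refer to worst-case schedules. We make no claim about the random best response dynamics, which is also studied in~\cite{AR}.

\subsection{Definitions and Notations}

A \emph{game} $\Gamma$ has $n$ players. Player $i$ chooses one of two resources, and for each of them it has a strictly increasing delay function $d^i_r\colon\{1,\dots,n\}\to\mathbb N$, given as a table. As in~\cite{AR} there are no ties, that is, the two functions of a player have no value in common. A \emph{state} $S=(r_1,\dots,r_n)$ lists the choices, and the \emph{congestion} $n_r(S)$ is the number of players on $r$.

Suppose that player $i$ chooses between $u$ and $v$. Its \emph{view} in $S$ is the pair $(a,b)$ such that $a-1$ other players are on $u$ and $b-1$ other players are on $v$. It \emph{prefers} $v$ if $d^i_v(b)<d^i_u(a)$, and $u$ otherwise. A \emph{best response}, or \emph{move}, takes one player from the other resource to its preferred one. This does not change the view of that player. The \emph{transition graph} $TG(\Gamma)$ has the states as nodes and the moves as edges. It is acyclic if and only if $\Gamma$ has a generalized ordinal potential~\cite{MS96}. A \emph{best response schedule} is any rule for selecting the next move.

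A \emph{multi-tree} is a multi-graph whose underlying simple graph is a tree. A \emph{bundle} is a maximal set of at least two parallel edges, and the edges outside all bundles are \emph{single}. The \emph{exposure} of a bundle is the number of other edges that share a node with it.

We use Rosenthal's potential~\cite{Ro73} with player-specific constants~\cite{MMMT}. Given functions $\varphi_r$ and numbers $c_{i,r}$, let
\[
\Psi(S)=\sum_r\sum_{j=1}^{n_r(S)}\varphi_r(j)+\sum_i c_{i,r_i}.
\]
If player $i$ moves from $u$ to $v$ with view $(a,b)$, then $\Psi$ decreases by
\begin{equation}\label{eq:drop}
\bigl(\varphi_u(a)+c_{i,u}\bigr)-\bigl(\varphi_v(b)+c_{i,v}\bigr).
\end{equation}
We call the move \emph{neutral} if this number is zero.

\begin{observation}\label{obs:neutral}
Suppose that all $\varphi_r(j)$ and $c_{i,r}$ are multiples of $3$, and that $|d^i_r(j)-\varphi_r(j)-c_{i,r}|\le1$ for every congestion $j$ that can occur. Then every move on a cycle of $TG(\Gamma)$ is neutral.
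\end{observation}

Indeed, for every move the number~\eqref{eq:drop} is a multiple of $3$ and larger than $-2$. So $\Psi$ never increases, and it is constant on cycles.

\subsection{Related Work}

The closest earlier results are those of Ackermann and R\"oglin~\cite{AR} and Milchtaich~\cite{Mi96} described above. Milchtaich also gives a game with three resources in which best responses cycle. For a recent account of acyclicity, weak acyclicity, and the corresponding potentials, see~\cite{Mi26}.

With common delay functions, congestion games are potential games~\cite{Ro73}. Ieong et al.~\cite{Ie05} prove a polynomial bound on the convergence time in the singleton case, whereas Fabrikant, Papadimitriou, and Talwar~\cite{FPT} obtain exponential lower bounds when strategies are sets of resources. Mavronicolas et al.~\cite{MMMT} study games in which the delay functions differ only by player-specific constants. The games in Sections~\ref{sec:stars} and~\ref{sec:path} arise from such games by changing delay values by at most one.

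PSPACE-completeness of questions about game dynamics is known for more general classes. Fabrikant and Papadimitriou~\cite{FP08} prove it for sink equilibria of graphical games. Mirrokni and Skopalik~\cite{MS09} treat sink equilibria in further classes, among them player-specific congestion games with general strategies. In singleton games these questions are easy, because every sink equilibrium is a Nash equilibrium by Milchtaich's theorem. Engelberg et al.~\cite{EFSW} study the complexity of deciding convergence under asynchronous schedules. The last step of our reduction uses a clocked machine that restarts, a standard device in this line of work. We are not aware of an earlier hardness result for the existence of cycles in singleton congestion games with a fixed number of resources.

\section{Player-specific Congestion Games on Multi-trees of Small Exposure}

In this section, we determine the largest exposure that guarantees convergence. Parallel players may have different preferences, so common delay functions are no longer available. We use a family of potential functions instead.

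\subsection{An Upper Bound}

\begin{theorem}\label{thm:upper}
Consider a game with $n\ge5$ players on a multi-tree in which every bundle has exposure at most two. Then every best response schedule terminates after $O(n^3)$ steps.
\end{theorem}

\begin{proof}
Two adjacent bundles would both have size two and would form the whole graph. As $n\ge5$, all edges adjacent to a bundle are single.

Consider a bundle of $k$ players between $u$ and $v$, and let $(a,b)$ be a view of one of its players $i$. Then $a+b\in\{k+1,k+2,k+3\}$. Put $b'=k+2-b$ and $z=a+b'$. Since $|a-b'|\le1$, the numbers $a$ and $b'$ are $\lfloor z/2\rfloor$ and $\lceil z/2\rceil$ in some order. If we pass to a view with a larger value of $z$, then $a$ does not decrease and $b$ does not increase. Therefore there is an integer $z_i$ such that $i$ prefers $v$ whenever $z>z_i$ and prefers $u$ whenever $z<z_i$. We call the moves of $i$ with $z=z_i$ \emph{exceptional}.

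A \emph{cut} assigns an integer $\theta_r$ to every resource such that the following holds.
\begin{enumerate}
\item For every bundle of $k$ players between $u$ and $v$, we have $\theta_u+\theta_v=k+3$.
\item For every single player $i$ there is a real number $\lambda$ such that, for both of its resources $r$ and all $1\le j\le\deg(r)$, we have $d^i_r(j)>\lambda$ if and only if $j\ge\theta_r$.
\end{enumerate}
Given any integer at one end of an edge, we can satisfy the condition of this edge by choosing the integer at the other end. As the underlying graph is a tree, every valid choice for the two ends of one edge extends to a cut.

For a cut $\theta$, let $\varphi_r(j)$ be $1$ if $j\ge\theta_r$ and $0$ otherwise. For a player $i$ in a bundle as above, put $c_{i,v}=\sgn(z_i-2\theta_u+1)$. All other constants are zero. The resulting function $\Psi_\theta$ takes integer values between $-n$ and $2n$. By the second condition, no move of a single player increases it. For a player in a bundle we have
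\[
\varphi_u(a)-\varphi_v(b)=[a\ge\theta_u]+[b'\ge\theta_u]-1=\sgn(z-2\theta_u+1),
\]
where brackets denote indicators. By~\eqref{eq:drop} and the choice of $z_i$, its moves do not increase $\Psi_\theta$ either.

We now select $O(n)$ cuts. Root the tree. For a single player $i$ whose end farther from the root is $u$, select one cut for each value $\lambda=d^i_u(j)\pm\frac12$ with $1\le j\le\deg(u)$. These are at most $4n$ cuts in total. For every move of $i$, one of these values lies between the old and the new delay, and the corresponding $\Psi_\theta$ decreases. For a bundle of size $k$, select one cut for each $\theta_u\in\{1,\dots,k+3\}$. All views satisfy $1\le z\le2k+5$. So if $z\ne z_i$, then one of the selected numbers $2\theta_u-1$ lies in the closed interval between $z$ and $z_i$, and the corresponding $\Psi_\theta$ decreases.

Hence only $O(n^2)$ moves are not exceptional. During a stretch of exceptional moves no single player moves, so $a+b$ is constant in every bundle. The equation $z=z_i$ then determines the view of $i$, and $i$ moves at most once. Thus every such stretch has length at most $n$.
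\end{proof}

\subsection{A Cycle at Exposure Three}

\begin{proposition}
There is a game on a star with one triple edge and three single edges whose transition graph contains a cycle.
\end{proposition}

\begin{proof}
Say that a player has \emph{rule} $(r,t)$ if it prefers $r$ exactly when at most $t$ other players are on $r$. With six players, this is realized by the delay $10j$ on $r$ and the delay $10(t+1)+j$ on the other resource.

Let $u$ be the center. The players $A,B,C$ choose between $u$ and a leaf $v$ and have the rules $(v,1)$, $(u,2)$, $(v,0)$, respectively. For $t=1,2,3$, player $T_t$ chooses between $u$ and a private leaf and has the rule $(u,t)$. Start with exactly $A$ and $C$ on $u$. Let $B$ enter $u$, let $C,A$ leave, let $T_1,T_2,T_3$ enter, let $B$ leave, let $A,C$ enter, and let $T_3,T_2,T_1$ leave, in this order. All twelve moves obey the rules, and they restore the initial state.
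\end{proof}

\section{Player-specific Congestion Games on Doubled Stars}\label{sec:stars}

In this section, we bound the multiplicity instead of the exposure. A \emph{doubled star} has a center $u$ that is joined to every leaf by exactly two edges. We prove the following theorem.

\begin{theorem}\label{thm:stars}
For every $k\ge2$ there is a game with $n=24k$ players on a doubled star whose transition graph is acyclic and contains a path of length at least $2^{k}$.
\end{theorem}

\subsection{Links}

A move \emph{crosses level} $j$ if it changes the congestion of $u$ from $j-1$ to $j$ (upwards) or from $j$ to $j-1$ (downwards). All players have the delay $3j$ on $u$. For $\alpha<\beta$, an \emph{$(\alpha,\beta)$-link} is a leaf $v$ with two players $P$ and $Q$ and the delays
\[
d^P_v(1)=3\alpha-1,\quad d^P_v(2)=3\beta+1,\qquad d^Q_v(1)=3\alpha+1,\quad d^Q_v(2)=3\beta-1 .
\]
A link is in one of four phases. In phase $p$, the move in the following table is a best response if $u$ has the appropriate congestion, and it leads to phase $p+1\bmod4$.
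\begin{center}
\begin{tabular}{|c|c|l|}\hline
phase & players on $u$ & move\\ \hline
0 & $P,Q$ & $P$ leaves $u$, crossing $\alpha$ downwards\\
1 & $Q$ & $Q$ leaves $u$, crossing $\beta$ downwards\\
2 & none & $P$ enters $u$, crossing $\beta$ upwards\\
3 & $P$ & $Q$ enters $u$, crossing $\alpha$ upwards\\ \hline
\end{tabular}
\end{center}

Three $(3,4)$-links already admit a cycle. Put them into the phases $1$, $0$, and $3$, so that $u$ has congestion $4$. Let the first, the second, the third, and again the first link move. The phases are now $3$, $1$, and $0$, and we can repeat this forever. The next lemma allows us to exclude cycles.

\begin{lemma}\label{lem:links}
Consider a cycle in a game consisting of links. A player of an $(\alpha,\beta)$-link that moves on this cycle crosses both $\alpha$ and $\beta$, and no other level.
\end{lemma}

\begin{proof}
Apply Observation~\ref{obs:neutral} with $\varphi_u(j)=3j$, $\varphi_v(1)=3\alpha$, $\varphi_v(2)=3\beta$, and all constants zero. A neutral move has the view $(\alpha,1)$ or $(\beta,2)$. The player moves in both directions, which requires two different views.
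\end{proof}

\subsection{A Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:stars}]
For $1\le i\le k$ let $\alpha_i=10k-2+2i$. Let $\beta_i=\alpha_i+3$ for $i<k$, and let $\beta_k=\alpha_k+2=12k$. The game consists of $k$ groups, where group $i$ has twelve $(\alpha_i,\beta_i)$-links. Every level from $\alpha_2$ to $12k$ belongs to exactly one group.

Suppose that there is a cycle. By Lemma~\ref{lem:links}, the lowest level it crosses is some $\alpha_i$, and it crosses $\beta_i$ as well. So it crosses the odd level $\alpha_i+1$. By the same lemma, $i>1$ and this is done by a link of group $i-1$. But then the cycle crosses $\alpha_{i-1}<\alpha_i$, a contradiction.

For the long path, start with three links of every group in every phase. Then $u$ has congestion $12k$. We first prescribe how the congestion evolves. For $2\le i\le k$, the walk $W_i$ begins with a \emph{head}, which descends from $12k$ to $\alpha_i-1$ and then ascends to $12k$. If $i<k$, the head makes four additional crossings of $\alpha_i$ (up, down, up, down) before the ascent, and it is followed by two copies of $W_{i+1}$. The walk $W_k$ has length $6$, so $W_2$ has length at least $6\cdot2^{k-2}\ge2^k$.

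At any time during $W_2$, let $\Delta_j$ be the number of crossings of $\alpha_j$ minus the number of crossings of $\beta_j$ so far. We claim that $|\Delta_j|\le5$. The net effect of the head of $W_i$ is to decrease $\Delta_{i-1}$ by $2$ and, if $i<k$, to increase $\Delta_i$ by $4$. By induction, the only net effect of $W_i$ is to decrease $\Delta_{i-1}$ by $2$. For $j\ge2$ we thus have $\Delta_j=0$ whenever a copy of $W_i$ with $i\le j$ begins. During the head of such a copy, $\Delta_j$ stays between $-1$ and $5$. During the two copies of $W_{j+1}$ that follow a head of $W_j$, it falls monotonically from $4$ to $0$. Finally, $\Delta_1$ falls monotonically from $0$ to $-2$. This proves the claim.

We realize each step of $W_2$ by the corresponding move from the table. Fix a group, and let $N_p$ be the number of moves from phase $p$ that a given prefix of $W_2$ demands of it. The crossings of a level alternate in direction, so $|N_0-N_3|\le1$ and $|N_1-N_2|\le1$. By the claim, $|N_0+N_3-N_1-N_2|\le5$. Hence any two of the four numbers differ by at most $3$. After the prefix, the number of links in phase $p$ is $3+N_{p-1}-N_p$, with indices modulo $4$. This is never negative, so a link in the required phase is always available.
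\end{proof}

\section{Player-specific Congestion Games on Three Resources}\label{sec:path}

In this section, we consider \emph{path games}. They have three resources $u,v,w$, and every player chooses either between $u$ and $v$ or between $u$ and $w$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] It is PSPACE-complete to decide whether the transition graph of a path game contains a cycle.
\item[(b)] For infinitely many $n$ there is a path game with $n$ players whose transition graph is acyclic and contains a path of length $2^{\Omega(n)}$.
\item[(c)] For infinitely many $n$ there is a path game with $n$ players whose transition graph contains cycles, all of which have length $2^{\Omega(n)}$.
\end{enumerate}
This holds even if every delay function differs by at most one from a function of the form $j\mapsto3j+c_{i,r}$.
\end{theorem}

The proof has three parts. We first show that path games can imitate walks in the plane that operate counters. We then use such walks to manipulate bits. Finally, we let the bits count and compute.

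\subsection{A Framework of Walks and Counters}

We divide the edges of the grid $\ZZ^2$ into \emph{classes}. The edge from $(x,y)$ to $(x+1,y)$ belongs to the \emph{horizontal class} $2x+y$. The edge from $(x,y)$ to $(x,y+1)$ belongs to the \emph{vertical class} $x+2y$. Horizontal and vertical classes are distinct even if they have the same number.

\begin{definition}
A \emph{track} is a finite induced subgraph $H$ of the grid, together with one direction for each of its edges and a positive integer \emph{capacity} for each class that occurs in $H$. A \emph{configuration} consists of a node of $H$ and, for each of these classes, an integer \emph{counter} between zero and the capacity. A \emph{step} follows a directed edge. It adds $1$ to the counter of the class of this edge if the edge points east or north, and it subtracts $1$ otherwise. A \emph{run} is a sequence of steps that keeps all counters within their ranges. It is \emph{closed} if it is nonempty and ends in its initial configuration.
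\end{definition}

\begin{lemma}\label{lem:track}
For every track with total capacity $n$ and every configuration $K$, there is a path game with $n$ players and delays as in Theorem~\ref{thm:main} such that
\begin{enumerate}
\item every run from $K$ yields a sequence of best responses of the same length, and
\item every cycle of the transition graph yields a closed run of the same length.
\end{enumerate}
The game can be computed in time polynomial in $n$ and the size of the track.
\end{lemma}

\begin{proof}
A translation only renames the classes. So we may assume that the node of $K$ is $(x_0,y_0)$, where $x_0$ and $y_0$ are the sums of the horizontal and of the vertical counters of $K$. We direct the remaining edges of the grid as follows. Edges with exactly one end in $H$ point into $H$, and edges with no end in $H$ point east or north. As $H$ is induced, every edge now has a direction, and every directed closed walk lies in $H$.

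For each class we create as many players as its capacity. A player of the horizontal class $p$ chooses between $u$ and $v$ and has the delays
\[
d_u(j)=M+3j,\qquad d_v(j)=M+3(j+n-1-p)+\varepsilon_p(j).
\]
Here $M$ is a multiple of $3$ that makes all delays positive. There is exactly one grid edge of class $p$ between the columns $j-1$ and $j$. We put $\varepsilon_p(j)=-1$ if it points east and $\varepsilon_p(j)=1$ otherwise. The functions are strictly increasing, and their residues modulo $3$ exclude ties. The players of the vertical classes are defined symmetrically, with $w$, rows, and north in place of $v$, columns, and east.

The \emph{position} of a state $S$ is $(n_v(S),n_w(S))$. The counter of a class is the number of its players that are not on $u$. Fix the choices of everybody except for one player of the horizontal class $p$. Its two choices give positions $(x,y)$ and $(x+1,y)$, and
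\[
d_v(x+1)-d_u(n-x-y)=3(2x+y-p)+\varepsilon_p(x+1).
\]
Use $\varphi_r(j)=3j$ and the constants from the definition of the delays. Then a move is neutral exactly if the edge between the two positions belongs to the class of the moving player. On an edge of its own class, a player prefers the end to which the edge points. The same holds for vertical classes.

For the first claim, start in a state with the counters of $K$. Its position is $(x_0,y_0)$. Whenever the run takes a step, the range condition provides a player of the right class on the right resource, and we let this player move. For the second claim, Observation~\ref{obs:neutral} shows that all moves of a cycle are neutral. Hence the positions form a directed closed walk, which lies in $H$, and the counters change as in a run.
\end{proof}

\subsection{Our Construction}

A \emph{switching system} consists of a set of \emph{bits} and a nonempty list of \emph{operations}. An operation is a pair $(I,D)$ of sets of bits. It first raises the bits in $I$ from $0$ to $1$ and then lowers the bits in $D$ from $1$ to $0$. Thus, if $X$ is the set of bits of value $1$, the operation is \emph{applicable} if $X\cap I=\emptyset$ and $D\subseteq X\cup I$, and it leads to $(X\cup I)\setminus D$. A \emph{computation} is a sequence of operations that are applicable one after the other. It is \emph{closed} if it is nonempty and returns to its initial set.

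\begin{lemma}\label{lem:sim}
Given a switching system with $s$ bits and $q$ operations and a set $X_0$ of bits, one can construct in polynomial time a path game with $O(s+q)$ players and delays as in Theorem~\ref{thm:main} such that
\begin{enumerate}
\item a computation of length $\ell$ from $X_0$ yields a sequence of at least $\ell$ best responses, and
\item a cycle of length $\ell$ in the transition graph yields a closed computation of length at most $\ell$, not necessarily through $X_0$.
\end{enumerate}
\end{lemma}

We represent a bit by a class of capacity one and an operation by a loop in the track. A loop also changes many other counters, and we cannot let these changes accumulate over exponentially many steps. We therefore cancel them by three translated loops.

Let $k=\max\{s,q\}+1$ and $L=4k$. Number the bits by $1,\dots,s$ and add a \emph{guard bit} with number $k$. List the operations as $(I_t,D_t)$, $1\le t<k$, repeating one if necessary, and add the guard to each of these sets $D_t$. Finally, let $(I_k,D_k)=(\{k\},\emptyset)$. We ignore bits that occur in no operation.

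For $1\le t\le k$, let $R_t$ be the boundary of the rectangle $[0,6L+4t]\times[-4t,4t]$, directed clockwise. A \emph{bump for bit $i$} on a horizontal side at height $y$ replaces the segment between $(\xi,y)$ and $(\xi+3,y)$, where $\xi=L+5i-y/2$, by the path with the nodes
\[
(\xi,y)+(0,0),\ (0,1),\ (1,1),\ (1,2),\ (2,2),\ (3,2),\ (3,1),\ (3,0).
\]
The path is directed like the segment. All bumps lie strictly between the columns $L/2$ and $4L$. The only horizontal edge of a bump at an odd height is its \emph{bit edge}. Regardless of $y$, this edge has the class
\[
p_i=2L+10i+1 .
\]
The horizontal edges that the bump inserts or removes have classes between $p_i-1$ and $p_i+5$, and thus strictly between $0$ and $12L$.

We obtain the loop $C_t$ from $R_t$ by inserting a bump into the top side for every $i\in I_t$ and into the bottom side for every $i\in D_t$. Starting at the origin, $C_t$ first traverses the bit edges of $I_t$ eastwards and then those of $D_t$ westwards.

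Let $\sigma=(L,-2L)$ and $\tau=(-8L,4L)$. Translation by $\sigma$ preserves horizontal classes and adds $-3L$ to vertical ones. Translation by $\tau$ preserves vertical classes and adds $-12L$ to horizontal ones. The track $H$ is the union of the following four families of loops $C^f_t$, $1\le t\le k$.
\begin{center}
\begin{tabular}{|c|l|l|l|}\hline
family $f$ & loop $C_t^f$ & direction & outermost rectangle\\ \hline
1 & $C_t$ & clockwise & $[0,7L]\times[-L,L]$\\
2 & $R_t+\sigma$ & anticlockwise & $[L,8L]\times[-3L,-L]$\\
3 & $C_t+\tau$ & anticlockwise & $[-8L,-L]\times[3L,5L]$\\
4 & $R_t+\sigma+\tau$ & clockwise & $[-7L,0]\times[L,3L]$\\ \hline
\end{tabular}
\end{center}
The classes $p_i$ of the bits get capacity $1$, and all other classes in $H$ get capacity $400$. Since all coordinates are $O(k)$, the total capacity is $O(k)$. The configuration $K$ is located at the origin. Its bit counters represent $X_0\cup\{k\}$, and all its other counters equal $200$.

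Horizontal edges at even heights have even classes, and the translated bit edges in family~3 have negative classes. So the only edges of class $p_i$ in $H$ are the bit edges for $i$ in family~1. From now on, the term bit edge refers to family~1 only.

\subsection{Properties of the Track}

\begin{lemma}\label{lem:geometry}
$H$ is a track, and its simple directed cycles are exactly the loops $C^f_t$.
\end{lemma}

\begin{proof}
The loops of one family meet only on their left sides, where their directions agree. Different families have exactly three contacts, all between outermost loops. Families 1 and 2 share the segment $[L,7L]\times\{-L\}$, which both direct westwards. Families 1 and 4 share the node $(0,L)$. Families 4 and 3 share the segment $[-7L,-L]\times\{3L\}$, which both direct eastwards. As $D_k=\emptyset$, these segments carry no bumps. Thus every edge has a unique direction.

Without bumps, $H$ is a union of axis-parallel segments with ends in $(4\ZZ)^2$, and such a union is an induced subgraph. A bump has no chords and has height $2$, while parallel sides are at least $4$ apart. Bumps on the same side are at least $2$ apart, and every bump has distance at least $2$ from the vertical sides. So $H$ is induced.

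A directed walk can enter a shared segment only at its first node and leave it only at its last node. If we contract the two segments, the three contacts become cut nodes. Hence a simple directed cycle lies within one family. In family~1, it leaves the left side at some node $(0,4t)$, follows $C_t$ to $(0,-4t)$, and has to pass the origin before it can leave again. So it equals $C_t$. The other families have the same structure, up to reversal.
\end{proof}

\begin{lemma}\label{lem:complete}
Every computation of length $\ell$ from $X_0$ yields a run from $K$ of length at least $\ell$.
\end{lemma}

\begin{proof}
We simulate an operation $t<k$ by a \emph{round}, which starts and ends at the origin. The round first traverses $C^1_t$. Then it follows an Euler tour of the multi-graph formed by the seven loops $C^2_t,C^3_t,C^4_t,C^1_k,C^2_k,C^3_k,C^4_k$. This multi-graph is connected, contains the origin, and has equal in- and out-degree at every node, so the tour exists. The loop $C^1_t$ performs the operation on the bit counters and lowers the guard. The tour contains exactly one bit edge, which raises the guard again. It remains to bound the other counters.

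The \emph{effect} of a walk is the vector of the net changes it makes to the counters. We compute the total effect of $C^1_t,\dots,C^4_t$ for any $t\le k$. On the vertical classes, $C^1_t$ cancels $C^3_t$ and $C^2_t$ cancels $C^4_t$. On the horizontal classes, $C^1_t$ would cancel $C^2_t$ and $C^3_t$ would cancel $C^4_t$ if there were no bumps. Let $e_p$ be the unit vector of the horizontal class $p$. Inserting an eastward bump for bit $i$ changes the horizontal effect by
\[
B_i=e_{p_i}+e_{p_i+5}-e_{p_i-1}-e_{p_i+1},
\]
regardless of its height, and inserting a westward one changes it by $-B_i$. Let $B_i'$ arise from $B_i$ by subtracting $12L$ from all class numbers. Then the total effect of the four loops is
\[
\sum_{i\in I_t}(B_i-B_i')-\sum_{i\in D_t}(B_i-B_i').
\]
Consequently, any number of complete rounds has the effect $\sum_i\delta_i(B_i-B_i')$, where $\delta_i\in\{-1,0,1\}$ is the net change of bit $i$. The vectors $B_i$ and $B_i'$ have pairwise disjoint supports. So between rounds, every counter that is not a bit lies between $199$ and $201$.

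A straight side contains at most one edge of each class. The bumps on one side are horizontal translates of a path with seven edges, so together they contain at most seven edges of each class. Hence a loop has at most $16$ edges of each class, and a round has at most $128$. All counters therefore stay within their ranges.
\end{proof}

For the converse, we have to consider closed runs through arbitrary configurations. The main point is that they cannot avoid family~1.

\begin{lemma}\label{lem:sound}
Every closed run of length $\ell$ yields a closed computation of length at most $\ell$.
\end{lemma}

\begin{proof}
The edges of the run, counted with multiplicity, decompose into simple directed cycles. By Lemma~\ref{lem:geometry} these are loops. Let $N_f$ of them belong to family $f$. The total effect is zero on every class, and we inspect three classes.
\begin{description}
\item[Horizontal class $0$.] Every loop of the families 1 and 2 has exactly one such edge, on its bottom side. It points west in family~1 and east in family~2. For the families 3 and 4, this class corresponds to the class $12L$ in $R_t$. That class occurs once on the top side, at $x=6L-2t$, and once on the bottom side, at $x=6L+2t$, and these two edges cancel. Bumps affect neither class. Hence $N_1=N_2$.
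\item[Horizontal class $-12L$.] This class does not occur in the families 1 and 2. For the families 3 and 4 it corresponds to the class $0$ in $R_t$. Hence $N_3=N_4$.
\item[Vertical class $-3L$.] In the families 1 and 3 all vertical classes are at least $-2L$. For the families 2 and 4, this class corresponds to the vertical class $0$ in $R_t$, which occurs exactly once, on the left side. Hence $N_2=N_4$.
\end{description}
The run is nonempty, so $N_1=N_2=N_3=N_4>0$. In particular, it visits the origin, and we may assume that it starts there.

For $t<k$, the part of $C^1_t$ outside the left side has no branchings. A run that enters it traverses all bit edges of operation $t$ before any other bit edge. The loop $C^1_k$ has only one bit edge. Since the bit counters stay in $\{0,1\}$, the run performs a nonempty sequence of applicable operations $(I_t,D_t)$ that restores all bits. Operation $k$ only raises the guard, so some operation $t<k$ occurs. Deleting the guard and all occurrences of operation $k$ gives a closed computation of the original system.
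\end{proof}

Lemma~\ref{lem:sim} follows by applying Lemma~\ref{lem:track} to $H$ and $K$ and using Lemmas~\ref{lem:complete} and~\ref{lem:sound}. Note that a closed computation through $X_0$ can be repeated arbitrarily often. It then yields arbitrarily long sequences of best responses, and hence a cycle.

\subsection{Counting and Computing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (b), take the bits $1,\dots,s$, the set $X_0=\emptyset$, and the $s$ \emph{increments} $(\{i\},\{1,\dots,i-1\})$. Increment $i$ is applicable exactly if $i$ is the lowest bit of value $0$, and it adds one to the binary number that the bits represent. So there is no closed computation, but there is a computation of length $2^s-1$ from $X_0$. Lemma~\ref{lem:sim} gives the required game with $n=O(s)$ players.

For (c), add the operation $(\emptyset,\{1,\dots,s\})$. Now the system counts modulo $2^s$. It has a closed computation through $X_0$, and every closed computation has length at least $2^s$. Again Lemma~\ref{lem:sim} applies.

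For (a), a cycle can be guessed move by move in polynomial space, so the problem is in PSPACE by Savitch's theorem. For hardness, we reduce from the problem whether a deterministic Turing machine accepts a given input within a number of tape cells that is given in unary. We may assume that the machine never leaves these cells, that it moves its head in every step, and that it changes the scanned symbol in every step. The last property is achieved by using two copies of each symbol. We may also assume that it accepts by overwriting all cells with a new symbol and halting in a new state at a fixed position.

We use a bit for every pair of a machine state and a head position, and a bit for every pair of a cell and a symbol. In addition, there is a binary \emph{clock} whose largest value exceeds the number of machine configurations. Let $X_0$ encode the initial configuration with all clock bits equal to $0$. Let $X^*$ encode the accepting configuration with all clock bits equal to $1$. By our assumptions, $X_0\cap X^*=\emptyset$. There are three kinds of operations, polynomially many in total.
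\begin{enumerate}
\item The increments of the clock.
\item For every transition of the machine, every head position, and every increment, an operation that performs both the transition and the increment. Besides acting on the clock, it raises the bits of the new pair of state and position and of the written symbol, and it lowers the bits of the old pair and of the scanned symbol.
\item A \emph{restart} $(I,D)$, where $I$ is the complement of $X^*$ and $D$ is the complement of $X_0$. As $X_0\cap X^*=\emptyset$, it is applicable only to $X^*$, and it leads to $X_0$.
\end{enumerate}
If the machine accepts, then we can simulate it from $X_0$, fill up the clock, and restart. This is a closed computation through $X_0$, so the game of Lemma~\ref{lem:sim} has a cycle.

Conversely, suppose that the game has a cycle. Then there is a closed computation. It contains a restart, because all other operations increase the clock. Read cyclically from one restart to the next, it leads from $X_0$ to $X^*$ by operations of the first two kinds. Starting from $X_0$, these operations maintain the encoding of a configuration, and each of them either leaves this configuration unchanged or performs one step of the machine. Hence the machine accepts.
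\end{proof}

We finally remark that parts (a) to (c) carry over to Milchtaich's original model, in which all three resources are available to every player, and that they hold there for better as well as for best responses. Give every player delays on its third resource that exceed all its other delays. No player ever moves to that resource, so on a cycle no player leaves it either. Players who rest there do not affect the proof of the second claim of Lemma~\ref{lem:track}, and the sequences from the first claim remain sequences of best responses.

\end{document}
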